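# Strong Consistency of the Lasso in Growing Dimension: An Exact Tail Criterion and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatterjee and Lahiri (2011) proved that, with a fixed number of covariates, the Lasso is strongly consistent whenever the errors have mean zero and the penalty is $o(n)$. We determine what this theorem becomes when the number $p_n$ of covariates grows, possibly much faster than $n$. For each error distribution, a suitably tuned Lasso is strongly consistent for all normalized designs with a restricted eigenvalue bound if and only if an explicit series converges. When the series diverges, there is a design for which even an oracle choice of the penalty fails. For $p_n\asymp n^\gamma$, the criterion is a finite moment of order $2/(2-\min\{\gamma,1\})$. For $p_n\asymp n/\log n$, it is not equivalent to any moment condition. For errors with a finite $\alpha$th moment, $1\le\alpha<2$, we also find the sharp almost sure rate in terms of the dimension, the sparsity and the size of the design entries.

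*AMS (2000) subject classification.* Primary 62J07; secondary 60F15, 62F12.

*Keywords and phrases.* Heavy tails, high-dimensional regression, Lasso, strong law.

## 1 Introduction

Let $(x_{ij})_{i,j\ge1}$ be a nonrandom array, called the design, and let $\epsilon_1,\epsilon_2,\ldots$ be iid with $\mathbf E|\epsilon_1|<\infty$ and $\mathbf E\epsilon_1=0$. At sample size $n$ we observe

$$y_i=\sum_{j=1}^{p_n}x_{ij}\beta_{n,j}+\epsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$

where $\beta_n\in\mathbb R^{p_n}$ has at most $s_n$ nonzero components. In matrix form, $y=X_n\beta_n+\epsilon$, with $X_n$ the upper left $n\times p_n$ corner of the array. The Lasso (Tibshirani, 1996) with penalty $\lambda\ge0$ is

$$\widehat\beta_n(\lambda)\in\operatorname*{argmin}_{u\in\mathbb R^{p_n}}\ \|y-X_nu\|^2+\lambda\|u\|_1,\tag{1.2}$$

where $\|\cdot\|$ is the Euclidean norm. Our statements apply to every minimizer.

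For fixed dimension and $n^{-1}X_n'X_n$ tending to a nonsingular limit, Knight and Fu (2000) obtained weak consistency under a finite error variance. Chatterjee and Lahiri (2011, Theorem 2.1) showed that a finite mean already gives strong consistency when $\lambda_n=o(n)$. Their theorem does not require the individual $x_{ij}$ to be bounded. Since the Lasso is mostly used with many covariates, it is natural to ask what must replace the first moment as $p_n$ grows.

Put $q_n=\min\{p_n,n\}$. Theorem 2.1 below shows that the answer is

$$\sum_{N\in\{1,2,4,\ldots\}}\ \frac{q_N}{N}\ \sup_{\sqrt N\le t\le N/\sqrt{q_N}}t^2\,\mathbf P(|\epsilon_1|>t)<\infty.\tag{1.3}$$

If (1.3) holds, one range of penalties gives strong consistency for all designs with normalized columns and a restricted eigenvalue bound. If it fails, there is such a design for which, infinitely often, no point of the Lasso path is closer to $\beta_n$ than the origin is. For bounded $p_n$, (1.3) follows from the finite mean, and we recover the theorem of Chatterjee and Lahiri. A finite variance implies (1.3) in every dimension.

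We then turn to rates under $\mathbf E|\epsilon_1|^\alpha<\infty$. For $1<\alpha<2$, Chatterjee and Lahiri obtained the rate $n^{-(1-1/\alpha)}$ with fixed dimension and bounded covariates. Theorems 2.2 and 2.3 remove both restrictions and give matching upper and lower bounds for the larger of the estimation and prediction errors. For bounded covariates the rate is $\sqrt{s_n}\{n^{-1}\log(ep_n/s_n)\}^{1-1/\alpha}$. If the columns are only normalized and $p_n\le n$, it is $\sqrt{p_n}\,n^{-(1-1/\alpha)}$, however sparse $\beta_n$ may be.

We close the introduction with related work. Strong consistency of least squares in fixed dimension was studied by Lai et al. (1978) for finite variance. For infinite variance, Chen et al. (1996) and Jin and Chen (1999) gave conditions on the design that are necessary over a moment class. In high dimensions, Bickel et al. (2009) and Bellec et al. (2018) treat the Lasso with Gaussian or sub-Gaussian errors. Lounici (2008), Han and Wellner (2019) and Kuchibhotla and Chakrabortty (2022) allow heavier tails, but give bounds in probability and assume at least two moments. Sun et al. (2020) obtain high-probability bounds of order $\sqrt{s}(n^{-1}\log p)^{1-1/\alpha}$ for $1<\alpha<2$ by replacing the squared loss with the Huber loss. We know of no earlier necessary and sufficient condition on the error distribution for strong consistency of (1.2) in growing dimension.

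Section 2 states the results and Section 3 proves them.

## 2 Main Results

Throughout, $1\le s_n\le p_n$ are nondecreasing integer sequences with

$$s_n\ell_n=o(n),\qquad \ell_n=\log(ep_n/s_n).\tag{2.1}$$

This says that the Gaussian minimax rate tends to zero (see Bellec et al., 2018). We call a design *regular* if

$$\max_{j\le p_n}\sum_{i=1}^nx_{ij}^2=O(n)\tag{2.2}$$

and, for some $\kappa\in(0,1]$ and all large $n$,

$$\|X_nu\|\ge\kappa\sqrt n\,\|u\|\quad\text{whenever }\|u\|_1\le3\sqrt{s_n}\,\|u\|.\tag{2.3}$$

Condition (2.3) is the strong restricted eigenvalue condition of Bellec et al. (2018). A regular design is *well conditioned* if $p_n=o(n)$ and the inequality in (2.3) holds for all $u$. The designs of Chatterjee and Lahiri (2011) are well conditioned. We measure accuracy by

$$\Delta_n(\lambda)=\max\Big\{\|\widehat\beta_n(\lambda)-\beta_n\|,\ n^{-1/2}\|X_n(\widehat\beta_n(\lambda)-\beta_n)\|\Big\}.$$

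### 2.1. Strong consistency

Write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity for large $n$.

**Theorem 2.1.** *Suppose that $p_n/n\asymp\theta_n$ for some positive monotone sequence $\theta_n$.*

*(a) If (1.3) holds, there is a nonrandom positive sequence $\delta_n\to0$, depending only on the error distribution and on $(p_n,s_n)$, with the following property. For every regular design, with probability 1, for all large $n$,*

$$\Delta_n(\lambda)\le\frac{\sqrt{s_n}\,\lambda}{\kappa^2n}\qquad\text{for all }\lambda\ge\frac{n\delta_n}{\sqrt{s_n}}.\tag{2.4}$$

*In particular, $\Delta_n(\lambda_n)\to0$ almost surely for all penalties, random or not, that almost surely satisfy $\delta_n\le\sqrt{s_n}\lambda_n/n\to0$. For well conditioned designs, $\sqrt{s_n}\lambda_n/n\to0$ alone is enough.*

*(b) If (1.3) fails, there is a regular design such that, for $\beta_n=(1,0,\ldots,0)'$,*

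$$\mathbf P\Big(\inf_{\lambda\ge0}\|\widehat\beta_n(\lambda)-\beta_n\|\ge1\ \text{ infinitely often}\Big)=1.$$

*If $p_n=o(n)$, this design can be taken well conditioned, with orthogonal columns.*

The criterion does not involve $s_n$, and the failure in (b) needs only one nonzero coefficient. Taking $\lambda=0$ shows that (1.3) is also the exact criterion for least squares over well conditioned designs. Over this class, therefore, penalization does not enlarge the set of error distributions for which strong consistency is guaranteed.

**Corollary 2.1.** *In the setting of Theorem 2.1, the following hold.*

*(a) If $p_n\asymp n^\gamma(\log n)^\nu$ with $0\le\gamma<1$ and $\nu\ge0$, then (1.3) is equivalent to*

$$\mathbf E\Big[\big\{\epsilon_1^2\log^\nu(e+|\epsilon_1|)\big\}^{1/(2-\gamma)}\Big]<\infty.$$

*(b) If $\liminf p_n/n>0$, then (1.3) is equivalent to $\mathbf E\epsilon_1^2<\infty$.*

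*(c) Every mean zero distribution satisfies (1.3) if and only if $p_n$ is bounded.*

Thus $\sqrt n$ covariates require exactly $4/3$ moments. Two moments are needed once $p_n$ is of order $n$, and for bounded $s_n$ they remain sufficient throughout the range $\log p_n=o(n)$. Between cases (a) and (b), the series cannot in general be replaced by a moment condition.

**Example 2.1.** Let $p_n\asymp n/\log n$. There is no measurable $\phi:[0,\infty)\to[0,\infty)$ such that, among mean zero distributions, (1.3) is equivalent to $\mathbf E\phi(|\epsilon_1|)<\infty$. This is proved in Section 3.

### 2.2. Rates of convergence

The design in Theorem 2.1(b) has some large entries. To measure their effect, let $L_n\ge1$ be nondecreasing and consider designs with

$$\max_{i\le n,\,j\le p_n}|x_{ij}|=O(L_n).\tag{2.5}$$

The choice $L_n=1$ gives bounded covariates, while $L_n=\sqrt n$ adds nothing to (2.2). For $1\le\alpha<2$, define

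$$d_n=\min\{p_n,s_nL_n^2\},\qquad k_n=\frac{\log(ep_n/s_n)}{\log(ed_n/s_n)},\qquad\rho_n=\sqrt{d_n}\,\Big(\frac{k_n}{n}\Big)^{1-1/\alpha}.$$

We assume that, for some constant $C$,

$$L_m\le CL_n\quad\text{and}\quad\rho_m\le C\rho_n\qquad(n\le m\le2n).\tag{2.6}$$

**Theorem 2.2.** *Let $\mathbf E|\epsilon_1|^\alpha<\infty$, where $1\le\alpha<2$.*

*(a) Under (2.6), there is a nonrandom positive sequence $\delta_n\to0$ such that, for every regular design satisfying (2.5), with probability 1, for all large $n$,*

$$\Delta_n(\lambda)\le\frac{\sqrt{s_n}\,\lambda}{\kappa^2n}\qquad\text{for all }\lambda\ge\frac{n\delta_n\rho_n}{\sqrt{s_n}}.$$

*Hence $\lambda_n\asymp n\rho_n/\sqrt{s_n}$ gives $\Delta_n(\lambda_n)=O(\rho_n)$ almost surely, and the smallest permitted penalty gives $o(\rho_n)$.*

*(b) If the design is well conditioned and $p_{2n}=O(p_n)$, then almost surely, uniformly in $\lambda\ge0$,*

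$$\Delta_n(\lambda)\le\frac{\sqrt{s_n}\,\lambda}{\kappa^2n}+o\big(\sqrt{p_n}\,n^{-(1-1/\alpha)}\big).$$

In fixed dimension this yields Theorem 2.3 of Chatterjee and Lahiri (2011) without their boundedness assumption. The next result shows that $\rho_n$ is sharp, including its logarithmic factors.

**Theorem 2.3.** *Let $1\le\alpha<2$, let (2.6) hold, and let $p_n\ge2$ for large $n$. Suppose that $a_n\in(0,1]$ and $\limsup\rho_n/a_n=\infty$. Then there are symmetric errors with $\mathbf E|\epsilon_1|^\alpha<\infty$, a regular design satisfying (2.5), and vectors $\beta_n$ with at most $s_n$ nonzero components, such that*

$$\mathbf P\Big(\inf_{\lambda\ge0}\Delta_n(\lambda)\ge a_n\ \text{ infinitely often}\Big)=1.$$

Consequently, the Lasso can be tuned to achieve $\Delta_n=o(a_n)$ almost surely for all these models if and only if $\rho_n=O(a_n)$. For example, with bounded covariates, $\Delta_n\to0$ can be guaranteed exactly when $s_n=O\big((n/\ell_n)^{2-2/\alpha}\big)$. The lower bound of Theorem 2.3 concerns the combined loss $\Delta_n$, whereas that of Theorem 2.1(b) holds for the estimation error alone.

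A ratio of logarithms similar to $k_n$ appears in the maximal inequalities of Basu and Kuchibhotla (2025) for random vectors with at least two moments. There, as here, it comes from truncation and Bennett's inequality.

## 3 Proofs

The letters $N$ and $M$ always denote powers of 2, and sums over them run over powers of 2. Positive constants $c,C$ may change from line to line. Put

$$U(t)=\mathbf E\,\epsilon_1^2\mathbf 1(|\epsilon_1|\le t),\qquad b_N=\frac N{\sqrt{q_N}},\qquad h_N(y)=\frac{q_N}N\sup_{\sqrt N\le t\le b_N}t^2\,\mathbf P(|\epsilon_1|>yt).$$

With $h_N=h_N(1)$, condition (1.3) reads $\sum_Nh_N<\infty$. Since $q_N/N=N/b_N^2$,

$$q_N\mathbf P(\epsilon_1^2>N)\le h_N\le N\,\mathbf P(\epsilon_1^2>N),\tag{3.1}$$

$$N\,\mathbf P(|\epsilon_1|>b_N)\le h_N\le N\,\mathbf E\min\{1,\epsilon_1^2/b_N^2\}.\tag{3.2}$$

Under the hypothesis of Theorem 2.1, one of two cases occurs.

* **Case I.** $p_n=o(n)$, and $p_m/m\le Cp_n/n$ for $m\ge n$.
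* **Case II.** $p_m/m\ge cp_n/n$ for $m\ge n$. Then $q_n\asymp n$, and (3.1) shows that (1.3) is equivalent to $\mathbf E\epsilon_1^2<\infty$.

The errors enter the upper bounds through

$$Z_n=\sup\big\{n^{-1}\epsilon'X_nu:\ \|u\|\le1,\ \|X_nu\|\le\sqrt n,\ \|u\|_1\le3\sqrt{s_n}\big\}.$$

Let $Z_n^*$ be the same quantity with $p_n$ in place of $s_n$, so that its $\ell_1$ constraint is redundant.

Call a design *normalized* if $\sum_{i\le n}x_{ij}^2\le n$ for all $n$ and $j\le p_n$. A design satisfying (2.2) is $K$ times a normalized one for some $K\ge1$. Under (2.5) we can arrange that the latter also has $|x_{ij}|\le L_n$ for $i\le n$, $j\le p_n$. Multiplying a design by $K\ge1$ multiplies $Z_n$ by at most $K$, so it suffices to bound $Z_n$ for normalized designs.

We say that nonnegative variables $V_n$ tend to zero *uniformly* over a class of designs if, for each $\eta>0$, the supremum over the class of $\mathbf P(\sup_{n\ge m}V_n>\eta)$ tends to zero as $m\to\infty$. In that case there is one nonrandom sequence $\delta_n\to0$ such that

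$$V_n=o(\delta_n)\quad\text{almost surely, for each design in the class.}\tag{3.3}$$

Indeed, choose increasing $m_r$ for which this supremum, with $\eta=4^{-r}$, is at most $2^{-r}$. Put $\delta_n=2^{-r}$ for $m_r\le n<m_{r+1}$ and apply the Borel–Cantelli lemma.

For $g\in\mathbb R^p$, let $\|g\|_{(s)}$ be the Euclidean norm of its $s$ largest coordinates in absolute value. The other coordinates are at most $\|g\|_{(s)}/\sqrt s$ in absolute value, so

$$|g'u|\le\|g\|_{(s)}\big(\|u\|+\|u\|_1/\sqrt s\big).\tag{3.4}$$

If $\mathbf P(|g_j|>t)\le2e^{-t^2/(2\sigma^2)}$ for all $j$ and $t>0$, then

$$\mathbf E\|g\|_{(s)}^2\le4\sigma^2s\log(ep/s).\tag{3.5}$$

This follows from $\|g\|_{(s)}^2\le st_0+\sum_j(g_j^2-t_0)_+$ with $t_0=2\sigma^2\log(ep/s)$.

We also use the Fuk–Nagaev inequality of Einmahl and Li (2008; Theorem 4 in the arXiv version), in the following form. Let $\xi_i$ be finitely many independent, bounded, centered variables, let $\mathcal V$ be a bounded set of weight vectors, and put $T=\sup_{v\in\mathcal V}|\sum_iv_i\xi_i|$. Suppose that $|v_i|\le w_i$ and $\sum_iv_i^2\mathbf E\xi_i^2\le\sigma^2$ for all $v\in\mathcal V$. Then, for $r>2$ and $t>0$,

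$$\mathbf P(T\ge2\mathbf ET+t)\le e^{-t^2/(3\sigma^2)}+C_r\,t^{-r}\sum_iw_i^r\,\mathbf E|\xi_i|^r,\tag{3.6}$$

where $C_r$ depends only on $r$.

The first lemma is a variant of the cone arguments of Bickel et al. (2009) and Bellec et al. (2018).

**Lemma 3.1.** *If (2.3) holds at $n$ and $Z_n<\sqrt{s_n}\lambda/(2n)$, then $\Delta_n(\lambda)\le\sqrt{s_n}\lambda/(\kappa^2n)$. If the inequality in (2.3) holds for all $u$, then $\Delta_n(\lambda)\le\kappa^{-2}\{Z_n^*+\sqrt{s_n}\lambda/(2n)\}$ for every $\lambda\ge0$.*

*Proof of Lemma 3.1.* Write $u=\widehat\beta_n-\beta_n$, $\mu=\lambda/(2n)$, $s=s_n$, $D=\|X_nu\|/\sqrt n$ and $B=\|u\|_1/(3\sqrt s)$. Let $S$ be the support of $\beta_n$. Optimality gives a subgradient $z$ of $\|\cdot\|_1$ at $\widehat\beta_n$ such that

$$n^{-1}X_n'(\epsilon-X_nu)=\mu z.\tag{3.7}$$

Since $z'u\ge\|\widehat\beta_n\|_1-\|\beta_n\|_1\ge\|u\|_1-2\|u_S\|_1$, we obtain

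$$D^2\le Z_n\max\{\|u\|,D,B\}+\mu\big(2\|u_S\|_1-\|u\|_1\big).$$

If $B\le\|u\|$, then $D\ge\kappa\Delta_n$, and hence $\kappa^2\Delta_n^2\le(Z_n+\mu\sqrt s)\Delta_n$. If $B>\|u\|$, then $D^2+\mu\sqrt sB\le Z_n\max\{D,B\}$. As $Z_n<\mu\sqrt s$, this forces $D>B$ and then $\Delta_n=D\le Z_n$. The first claim follows in both cases.

For the second claim, $n^{-1}\epsilon'X_nu\le Z_n^*\Delta_n$ and $D\ge\kappa\Delta_n$ hold whatever $B$ is. Thus $\kappa^2\Delta_n^2\le(Z_n^*+\mu\sqrt s)\Delta_n$. □

The next fact is standard. We include a proof by the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma 3.2.** *Let $\zeta_{ij}$ be iid symmetric signs. With probability 1, for all large $n$,*

$$\sum_{i\le n,\ i\text{ odd}}\Big(\sum_{j\le p_n}\zeta_{ij}u_j\Big)^2\ge2^{-10}n\|u\|^2\quad\text{whenever }\|u\|_1\le6\sqrt{s_n}\|u\|.$$

*Proof of Lemma 3.2.* Let $u$ range over the unit vectors of this cone, and put $f_i(u)=\min\{1,|\sum_j\zeta_{ij}u_j|\}$. The sum has variance 1 and fourth moment at most 3, so the Paley–Zygmund inequality gives $\mathbf Ef_i(u)\ge3/32$. By symmetrization, contraction, (3.4) and (3.5),

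$$\mathbf E\sup_u\Big|\sum_{i\le n,\ i\text{ odd}}\{f_i(u)-\mathbf Ef_i(u)\}\Big|\le C\sqrt{ns_n\ell_n}=o(n).$$

The bounded differences inequality and the Borel–Cantelli lemma show that this supremum is $o(n)$ almost surely. Hence eventually $\sum_if_i(u)\ge n/32$ for all $u$. The Cauchy–Schwarz inequality finishes the proof. □

**Lemma 3.3.** *In Case I or II, if $\sum_Nh_N(y)$ converges for one $y>0$, it converges for all $y>0$. In Case I, condition (1.3) also implies*

$$\sum_N\int_0^1y^2h_N(y)\,dy<\infty\qquad\text{and}\qquad p_NU(b_N)=o(N).\tag{3.8}$$

*Proof of Lemma 3.3.* In Case II, convergence for any given $y$ is equivalent to $\mathbf E\epsilon_1^2<\infty$. In Case I we may rescale the errors and assume $\sum_Nh_N<\infty$. Choose a power of two $N_0$ with $p_N\le N/2$ for $N\ge N_0$. For these $N$ we have $q_N=p_N$ and $b_N\ge\sqrt{2N}$.

Fix $j\ge1$, $N\ge N_0$ and $t\in[\sqrt N,b_N]$, and put $t'=2^{-j}t$. If $t'\ge\sqrt{N_0}$, then $t'\in[\sqrt M,b_M]$ for some $M$ with $\max\{N_0,4^{-j}N\}\le M\le N$. Indeed, take $M=N$ if $t'\ge\sqrt N$, and otherwise take $M\le t'^2<2M$. If $t'<\sqrt{N_0}$, then $N\le t^2<4^jN_0$. Using $p_N/N\le Cp_M/M$, we get

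$$h_N(2^{-j})\le4^j\Big\{C\sum_{4^{-j}N\le M\le N}h_M+N_0\mathbf 1(N<4^jN_0)\Big\}.$$

Summation gives $\sum_{N\ge N_0}h_N(2^{-j})\le Cj4^j$. Each $h_N(\cdot)$ is nonincreasing and bounded by $N$. So the series converges for every $y$, and the first sum in (3.8) is at most $C+C\sum_jj2^{-j}$.

Next, split the range of $|\epsilon_1|$ according to the first $M\ge N_0$ with $|\epsilon_1|\le b_M$. This gives

$$\frac{p_N}NU(b_N)\le\frac{p_N}Nb_{N_0}^2+\sum_{N_0<M\le N}\frac{p_N/N}{p_M/M}\,M\,\mathbf P(|\epsilon_1|>b_{M/2}).$$

The ratios in the sum are bounded and tend to zero for each fixed $M$. The remaining factors are summable by (3.2). Dominated convergence completes the proof. □

**Lemma 3.4.** *In Case I or II, condition (1.3) implies that $Z_n\to0$ uniformly over normalized designs.*

*Proof of Lemma 3.4.* Fix $\eta>0$. All bounds below are free of the design.

*Case I.* Let $N$ be large and put $\mathbf x_i=(x_{i1},\ldots,x_{ip_N})'$. Let $\mathcal V\subset\mathbb R^N$ consist of the vectors $X_nu$, padded with zeros, where $N/2<n\le N$, $\|u\|\le1$ and $\|X_nu\|\le\sqrt n$. Then

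$$\max_{N/2<n\le N}Z_n\le\frac2N\sup_{v\in\mathcal V}|v'\epsilon|.$$

Each $v\in\mathcal V$ satisfies $\|v\|^2\le N$, $\|v\|_1\le N$ and

$$|v_i|\le w_i:=\min\big\{\sqrt N,\ \max(\sqrt{p_N},\|\mathbf x_i\|)\big\}.$$

Here $\sum_iw_i^2\le2Np_N$ and $N/w_i\in[\sqrt N,b_N]$. By the definition of $h_N$, for every $y>0$,

$$\sum_{i\le N}\mathbf P(w_i|\epsilon_i|>yN)\le\sum_{i\le N}\frac{w_i^2}{Np_N}\,h_N(y)\le2h_N(y).\tag{3.9}$$

We truncate each error at a level determined by its own row. Let $\bar\epsilon_i=\epsilon_i\mathbf 1(|\epsilon_i|\le N/w_i)$, $\xi_i=\bar\epsilon_i-\mathbf E\bar\epsilon_i$ and $T=\sup_{\mathcal V}|v'\xi|$. By (3.9), outside an event of probability at most $2h_N$ we have $\bar\epsilon_i=\epsilon_i$ for all $i\le N$, and then

$$\sup_{\mathcal V}|v'\epsilon|\le T+N\,\mathbf E|\epsilon_1|\mathbf 1(|\epsilon_1|>\sqrt N)=T+o(N).$$

Doob's inequality and (3.8) give

$$\mathbf ET\le\mathbf E\max_{n\le N}\Big\|\sum_{i\le n}\mathbf x_i\xi_i\Big\|\le2\sqrt{Np_NU(b_N)}=o(N).$$

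Also $\sum_iv_i^2\mathbf E\xi_i^2\le NU(N)$, and integration of (3.9) yields

$$\sum_iw_i^3\,\mathbf E|\xi_i|^3\le8\sum_i\mathbf E|w_i\bar\epsilon_i|^3\le48N^3\int_0^1y^2h_N(y)\,dy.$$

Apply (3.6) with $r=3$ and $t=\eta N$, and use $e^{-x}\le1/x$. For all large $N$,

$$\mathbf P\Big(\max_{N/2<n\le N}Z_n>4\eta\Big)\le2h_N+\frac{3U(N)}{\eta^2N}+\frac C{\eta^3}\int_0^1y^2h_N(y)\,dy.$$

The right side is summable by (1.3), (3.8) and the bound $\sum_NU(N)/N\le2\mathbf E|\epsilon_1|$.

*Case II.* Now $\mathbf E\epsilon_1^2<\infty$. By truncation at a fixed level and centering, write $\epsilon_i=\xi_i+\tilde\xi_i$, where the pairs are iid, $\xi_i$ is bounded and centered, and $\mathbf E\tilde\xi_i^2<\eta^2$. The contribution of $\tilde\xi$ to $Z_n$ is at most $(n^{-1}\sum_{i\le n}\tilde\xi_i^2)^{1/2}$, which is eventually below $\eta$ almost surely.

Let $T_n$ be the supremum of $\xi'X_nu$ over the set defining $Z_n$. Hoeffding's inequality, (3.4) and (3.5) give $\mathbf ET_n\le C\sqrt{ns_n\ell_n}=o(n)$. By (3.6) with $r=6$ and $w_i=\sqrt n$, we have $\mathbf P(T_n>2\eta n)\le e^{-cn}+Cn^{-2}$ for large $n$. This is summable. □

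**Lemma 3.5.** *Let $\mathbf E|\epsilon_1|^\alpha<\infty$ with $1\le\alpha<2$, and let (2.6) hold. Then $Z_n/\rho_n\to0$ uniformly over normalized designs with $|x_{ij}|\le L_n$ for all $n$, $i\le n$ and $j\le p_n$.*

*Proof of Lemma 3.5.* Write $p,s,L,d,k$ for the values at $N$, and put $\tau=(N/k)^{1/\alpha}$. Since $1\le k\le\ell_N=o(N)$, we have $\tau\to\infty$. Note that $N\rho_N=\sqrt d\,k\tau$. For $j\le p$, let $T_j=\max_{n\le N}|\sum_{i\le n}x_{ij}\epsilon_i|$, and let $T=(T_j)$. By (3.4) and (2.6),

$$\max_{N/2<n\le N}\frac{Z_n}{\rho_n}\le\frac{C\|T\|_{(s)}}{\sqrt d\,k\tau}.\tag{3.10}$$

Put $\omega_N=N^{1-2/\alpha}U(N^{1/\alpha})$. Summing geometric series inside the expectation gives

$$\sum_N\omega_N<\infty,\qquad\sum_NN\,\mathbf P(|\epsilon_1|>N^{1/\alpha})<\infty.$$

Fix $\eta\in(0,1)$.

*Suppose $d=p$.* Then $k=1$. Define $\bar T_j$ as $T_j$, with the errors truncated at $\tau$ and then centered. Outside an event of probability at most $N\mathbf P(|\epsilon_1|>N^{1/\alpha})$, for all $j$,

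$$T_j\le\bar T_j+N\,\mathbf E|\epsilon_1|\mathbf 1(|\epsilon_1|>\tau)=\bar T_j+o(\tau).$$

Doob's inequality gives $\mathbf E\|\bar T\|^2\le4p\tau^2\omega_N$. Thus, for large $N$,

$$\mathbf P\big(\|T\|_{(s)}>2\eta\sqrt d\,k\tau\big)\le N\,\mathbf P(|\epsilon_1|>N^{1/\alpha})+4\omega_N/\eta^2.\tag{3.11}$$

*Suppose $d=sL^2<p$.* Then $(eL^2)^k=ep/s$. This time define $\bar T_j$ by truncating at $\eta\tau$ and centering. We have $T_j\le\bar T_j+\eta^{1-\alpha}Lk\tau R_N$, where

$$R_N=\frac1N\sum_{i\le N}|\epsilon_i|^\alpha\mathbf 1(|\epsilon_i|>\eta\tau)+\mathbf E|\epsilon_1|^\alpha\mathbf 1(|\epsilon_1|>\eta\tau).$$

This variable does not involve the design. It tends to zero almost surely, by the strong law and because $\tau\to\infty$.

The variable $Y_j=\bar T_j/(2\eta L\tau)$ is the maximal absolute partial sum of independent centered variables bounded by 1. Their total variance is at most

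$$\sigma^2=\frac{NU(\eta\tau)}{4\eta^2L^2\tau^2}\le\frac{k^2\omega_N}{\eta^2}.$$

Since $U(t)=o(t^{2-\alpha})$, we also have $e\sigma^2\le k/L^2$ for large $N$. The maximal form of Bennett's inequality (Freedman, 1975) gives $\mathbf P(Y_j>y)\le2(e\sigma^2/y)^y$. For $y\ge3k$, the ratio $e\sigma^2/y$ is at most both $\sigma^2$ and $(eL^2)^{-1}$. Hence

$$\mathbf P(Y_j>y)\le2\sigma^2(eL^2)^{-(y-1)}\le\frac{2\sigma^2s}{ep}\,e^{-(y-3k)}\qquad(y\ge3k).$$

It follows that $\mathbf E\sum_j(Y_j-3k)_+^2\le2s\sigma^2$. By Markov's inequality, $\|Y\|_{(s)}\le4k\sqrt s$ outside an event of probability at most $2\omega_N/\eta^2$. Outside that event,

$$\|T\|_{(s)}\le(8\eta+\eta^{1-\alpha}R_N)\sqrt d\,k\tau.\tag{3.12}$$

The exceptional probabilities for (3.11) and (3.12) have summable bounds that are free of the design. As $\eta$ is arbitrary, (3.10) proves the lemma. □

**Proof of Theorem 2.1.** For part (a), Lemma 3.4 and (3.3) provide $\delta_n\to0$ with $Z_n=o(\delta_n)$ almost surely for every design satisfying (2.2). Lemma 3.1 then gives (2.4). For a well conditioned design, $p_n=o(n)$, so (2.1) holds with $p_n$ in place of $s_n$. Lemma 3.4 therefore gives $Z_n^*\to0$, and the second part of Lemma 3.1 applies.

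We prove part (b) in three steps. If $p_n$ were bounded, (3.2) would give $\sum_Nh_N\le C\mathbf E|\epsilon_1|$. Hence $q_n\to\infty$. By Lemma 3.3, $\sum_Nh_N(y)=\infty$ for every $y$, so there are $y_N\to\infty$ with $\sum_Nh_N(y_N)=\infty$. Choose $t_N\in[\sqrt N,b_N]$ attaining at least half of the supremum in $h_N(y_N)$. Put $m_N=q_Nt_N^2/N$, which lies in $[q_N,N]$. Then

$$\sum_Nm_N\,\mathbf P(|\epsilon_1|>y_Nt_N)=\infty.\tag{3.13}$$

*Step 1: a set of columns.* There is a set $J$ of positive integers, containing 1, such that $\nu_n=|J\cap[1,p_n]|$ satisfies

$$cq_n\le\nu_n\le n/16\quad\text{for large }n.$$

In Case I take all positive integers. In Case II there are an integer $Q\ge2$ and $c_0\in(0,1]$ with $p_{Qn}-p_n\ge p_n\ge c_0n$ for all $n$. Include in $J$ the index 1 and $\lfloor c_0Q^k/64\rfloor$ indices from each interval $(p_{Q^k},p_{Q^{k+1}}]$. For $Q^k\le n<Q^{k+1}$ this gives $\lfloor c_0Q^{k-1}/64\rfloor\le\nu_n\le1+n/32$, as required. In both cases $q_N\le Cq_{N/2}$, so $\nu_{N/2}-1\ge cq_N$ for large $N$.

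*Step 2: the design.* Fix an array of signs satisfying the conclusion of Lemma 3.2. For odd $i$ and $j\notin J$, put $x_{ij}=\zeta_{ij}$. For each large $N$, use the $N/4$ even rows in $(N/2,N]$ as follows, with at most one nonzero entry in each row.

* Give each column in $J\cap[1,p_{2N}]$ one entry $\sqrt N$. This takes at most $N/8$ rows.
* Choose $\lceil m_N/8\rceil\le N/8$ further rows, called test rows. Give each an entry $N/t_N$, distributing these entries as evenly as possible among the columns in $J\cap[2,p_{N/2}]$.

All other entries are zero. A column receives at most $Cm_N/q_N=Ct_N^2/N$ test entries in $(N/2,N]$. Its sum of squares there is thus at most $CN$, which proves (2.2).

Each column in $J$ has support disjoint from that of every other column. For large $n$ and $j\in J\cap[1,p_n]$, its squared length $D_{n,j}=\sum_{i\le n}x_{ij}^2$ lies in $[n/2,Cn]$. If $u$ is in the cone of (2.3), then either $\|u_J\|\ge\|u\|/2$, or $\|u_{J^c}\|\ge\|u\|/2$ and $u_{J^c}$ is in the cone of Lemma 3.2. In either case (2.3) follows, so the design is regular. In Case I it is orthogonal and well conditioned.

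*Step 3: failure for every penalty.* Put $W_{n,j}=\sum_{i\le n}x_{ij}\epsilon_i$. By (3.13) and the second Borel–Cantelli lemma, almost surely infinitely many test rows $i\in(N/2,N]$ have $|x_{ij}\epsilon_i|>y_NN$, where $j$ is the column assigned to row $i$. For such a row, one of $|W_{i-1,j}|$ and $|W_{i,j}|$ exceeds $y_NN/2$, and $j\le p_{i-1}$. Hence

$$\limsup_{n\to\infty}\ \max_{j\in J,\ 2\le j\le p_n}|W_{n,j}|/n=\infty\quad\text{almost surely.}\tag{3.14}$$

On the other hand, $W_{n,1}=o(n)$ almost surely, by Lemma 3.4 applied to the first column alone.

The criterion (1.2) separates over the coordinates in $J$. For these coordinates,

$$|\widehat\beta_{n,j}(\lambda)|=\big(|D_{n,j}\beta_{n,j}+W_{n,j}|-\lambda/2\big)_+\big/D_{n,j}.$$

If $\widehat\beta_{n,1}(\lambda)=0$, the estimation error is at least 1. Otherwise $\lambda/2<|D_{n,1}+W_{n,1}|\le Cn$ for large $n$. By (3.14), there are infinitely many $n$ for which all such $\lambda$ give $|\widehat\beta_{n,j}(\lambda)|\ge1$ for some $j\ge2$. This proves (b). □

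**Proof of Corollary 2.1.** In (a), $b_N^2\asymp N^{2-\gamma}(\log N)^{-\nu}$, and $N/b_N^2$ decays geometrically along powers of 2. Therefore, as $x\to\infty$,

$$\sum_NN\mathbf 1(b_N<x)\asymp\sum_NN\min\{1,x^2/b_N^2\}\asymp(x^2\log^\nu x)^{1/(2-\gamma)}.$$

Now use (3.2). Part (b) follows from (3.1).

In (c), sufficiency is (a) with $\gamma=\nu=0$. If $p_n\to\infty$, choose increasing powers of two $N_r\ge4^r$ with $b_{N_r}\le2^{-r}N_r$. Take the symmetric distribution that puts total mass $1/N_r$ on $\pm2b_{N_r}$ for each $r\ge1$, and the rest at zero. It has a finite mean, and $h_{N_r}\ge1$ by (3.2). □

**Proof of Example 2.1.** Consider symmetric distributions with $\mathbf P(\epsilon_1^2=2^j)=f_j2^{-j}$ for $j\ge3$, where $0\le f_j\le j$, and with the remaining mass at zero. All have mean zero. Suppose that $\phi$ exists, and put $c_j=2^{-j}\phi(2^{j/2})$. In this family, (1.3) is then equivalent to $\sum_jc_jf_j<\infty$.

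The choice $f_j=(\log j)^{-2}$ gives $h_{2^k}\le C/(k\log^2k)$, so (1.3) holds and $\sum_jc_j/\log^2j<\infty$. Since $\sum_j1/(j\log j)$ diverges, there are $j_r\ge3$ with $j_{r+1}\ge2j_r$ and $c_{j_r}j_r/\log j_r\le2^{-r}$.

Now put $f_{j_r}=j_r/\log j_r$, and $f_j=0$ otherwise. Then $\sum_jc_jf_j<\infty$. The supremum in $h_{2^k}$ covers $2^k\le t^2\le ck2^k$. For large $r$, this range contains $2^{j_r-1}$ for at least $c\log j_r$ values of $k\in(j_r/2,j_r)$. Each of these has $h_{2^k}\ge cf_{j_r}/k\ge c/\log j_r$. Thus (1.3) fails, a contradiction. □

**Proof of Theorem 2.2.** Lemma 3.5 and (3.3) give $Z_n=o(\delta_n\rho_n)$ almost surely, so (a) follows from Lemma 3.1. For (b), apply Lemma 3.5 with $s_n=p_n$ and $L_n=\sqrt n$. This gives $Z_n^*=o(\sqrt{p_n}\,n^{-(1-1/\alpha)})$, and the second part of Lemma 3.1 applies. □

**Proof of Theorem 2.3.** We draw the design at random and show that some of its columns line up with the large errors. The final step uses the noise barrier argument of Bellec (2018), in a direction chosen so that the penalty drops out.

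*Step 1: the error distribution.* Let $n$ be large and write $p=p_n$, $s=s_n$. For $1\le L\le\sqrt{d_n/s}$, put $k=k(L)=\ell_n/\log(eL^2)$. If $d_nk_n\le n$, take $L=\sqrt{d_n/s}$. Otherwise, by continuity and (2.1), take $L$ with $sL^2k=n$. In either case,

$$L\le L_n,\qquad1\le k\le\ell_n,\qquad sL^2k\le n,\qquad(eL^2)^k=ep/s.\tag{3.15}$$

The number $\tilde\rho_n=\sqrt sL(k/n)^{1-1/\alpha}$ equals $\rho_n$ in the first case. In the second it is at least $(n/\ell_n)^{1/\alpha-1/2}$, which tends to infinity. Since $a_n\le1$, we get $\limsup\tilde\rho_n/a_n=\infty$.

Choose large integers $n_r$, with $n_{r+1}\ge2n_r$, such that at $n=n_r$ we have $\tilde\rho_n\ge4^ra_n$ and $(n/k)^{1/\alpha}\ge4^r$, and such that $t_r=2^{-r}(n/k)^{1/\alpha}$ is strictly increasing. From here on, $n,p,s,L,k$ refer to $n=n_r$. Let

$$\mathbf P(\epsilon_1=t_r)=\mathbf P(\epsilon_1=-t_r)=\frac k{2n},\qquad r\ge1,$$

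with the remaining mass at zero. This is a probability distribution because $k/n\le4^{-r}$, and $\mathbf E|\epsilon_1|^\alpha=\sum_r2^{-r\alpha}<\infty$. Put

$$H_r=\frac{\sqrt sLkt_r}n=2^{-r}\tilde\rho_n,\qquad\text{so that}\qquad H_r\ge2^r\max\Big\{a_n,\frac{\sqrt s}n\Big\}.\tag{3.16}$$

*Step 2: a random design.* The design is drawn independently of the errors. Fill the odd rows with iid signs. Let $E_r$ be the set of even integers in $(n/2,n]$, and put $s'=\lceil s/2\rceil$. For $i\in E_r$ and $s'<j\le p$, draw independent variables $\chi_{ij}$ that equal each of $\pm L$ with probability $1/(2L^2)$ and are zero otherwise. Set

$$x_{ij}=\chi_{ij}\,\mathbf 1\Big(\sum_{i'\in E_r}\chi_{i'j}^2\le3n\Big).$$

All other entries in even rows are zero.

Since $n_{r+1}\ge2n_r$, the sum of squares of any initial segment of a column is at most 13 times its number of entries. Condition (2.5) follows from (2.6) and (3.15). By Lemma 3.2, the design is almost surely regular.

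*Step 3: a direction correlated with the errors.* We use twice the Paley–Zygmund bound that a binomial variable with mean $\mu$ is at least $\mu/2$ with probability at least $\mu/\{4(1+\mu)\}$.

The number of $i\in E_r$ with $|\epsilon_i|=t_r$ has mean at least $k/5$. So with probability at least $1/24$ there are at least $m=\lceil k/10\rceil$ such rows, and $m\le k$. Condition on errors for which this happens, and let $I$ be the first $m$ of these rows.

Call a column $j\in(s',p]$ *aligned* if $x_{ij}=L\operatorname{sgn}(\epsilon_i)$ for all $i\in I$. We have $mL^2\le n$, and $\sum_{i\in E_r\setminus I}\chi_{ij}^2\le2n$ with probability at least $1/2$. Thus the columns are aligned independently, with a common probability of at least

$$\tfrac12(2L^2)^{-m}\ge\frac s{2ep}.$$

As $p-s'\ge p/3$, the number of aligned columns has mean at least $s/20$. With probability at least $1/84$ there are at least $g=\lceil s/40\rceil$ of them, and $g\le s'$. Let $G$ be the first $g$, let $S=\{1,\ldots,s'\}$, and, writing $\mathbf 1_G$ and $\mathbf 1_S$ for indicator vectors, put

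$$w_G=\mathbf 1_G-(g/s')\mathbf 1_S.$$

For $i\in I$ we have $(X_nw_G)_i=gL\operatorname{sgn}(\epsilon_i)$. These rows contribute $mgLt_r$ to $\epsilon'X_nw_G$ and, by (3.15), at most $gn$ to $\|X_nw_G\|^2$.

Condition further on all $|x_{ij}|$ and on the rows in $I$. This determines $G$ and leaves the signs of the other nonzero entries independent and symmetric. The conditional mean of $\sum_{i\notin I}(X_nw_G)_i^2$ is at most $13n\|w_G\|^2\le26gn$. Reversing all those signs preserves this sum of squares and changes the sign of $\sum_{i\notin I}\epsilon_i(X_nw_G)_i$. Hence, with conditional probability at least $1/4$, the sum of squares is at most $52gn$ and the latter sum is nonnegative. In that event,

$$\|X_nw_G\|\le8\sqrt{gn}\qquad\text{and}\qquad\frac{\epsilon'X_nw_G}{n\sqrt g}\ge\frac{H_r}{64}.\tag{3.17}$$

*Step 4: fixing the design.* Let $B_r$ be the maximum of $(\epsilon'X_nw_G)_+/(n\sqrt g)$ over all $G\subset(s',p]$ with $|G|=g$ and $\|X_nw_G\|\le8\sqrt{gn}$. Put $B_r=0$ if there is no such $G$. By (3.17), the joint probability that $B_r\ge H_r/64$ is bounded away from zero. Therefore the event

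$$\Omega_0=\Big\{\limsup_{r\to\infty}B_r/H_r\ge1/64\Big\}$$

has positive probability. By Fubini's theorem, we can fix a regular realization of the design for which $\Omega_0$ has positive probability over the errors.

Each row of this design is bounded, and $\|w_G\|_1=2g$. Changing finitely many errors thus changes $B_r$ by $O(\sqrt s/n)$, which is $o(H_r)$ by (3.16). Kolmogorov's zero-one law gives $\mathbf P(\Omega_0)=1$.

*Step 5: the Lasso.* At every sample size $n$, let the first $\lceil s_n/2\rceil$ components of $\beta_n$ equal 1 and the rest equal 0. At $n=n_r$, take any $\lambda\ge0$ and put $u=\widehat\beta_n(\lambda)-\beta_n$. If $\|u\|\ge1$, then $\Delta_n(\lambda)\ge a_n$.

Otherwise $\widehat\beta_{n,j}>0$ for all $j\in S$. The subgradient in (3.7) then equals 1 on $S$, so $z'w_G\le g-g=0$ for every $G$ in the definition of $B_r$. Multiplying (3.7) by $w_G$ gives

$$\epsilon'X_nw_G\le\|X_nu\|\,\|X_nw_G\|,$$

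and hence $\Delta_n(\lambda)\ge B_r/8$. On $\Omega_0$, (3.16) shows that $B_r/8\ge a_{n_r}$ for infinitely many $r$. Since $B_r$ does not depend on $\lambda$, the theorem follows. □
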